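# MINIMAX BOUNDS FOR FINITE-STATE ADAPTIVE TESTS AND THE EFFICIENCY OF THE UP-AND-DOWN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive test with $S$ states attaches an item and a score to each state, and chooses the next state from the present state and the response. The up-and-down method is the classical example. We ask how accurate such a test can be in the long run, when the items are logistic with discrimination at most $\alpha$ and the latent trait lies in $[0,L]^d$. Here $\alpha$, $L$ and $d$ are fixed and $S\to\infty$. For $d=1$, the minimax mean squared error is asymptotic to $L/(\alpha S)$, the minimax loss of Fisher information per item is asymptotic to $\alpha^3L/(16S)$, and the up-and-down method attains both. For $d\ge3$, the minimax mean squared error has exact order $(\log S/S)^{2/d}$. For $d=2$ it lies between constant multiples of $(\log S)/S$ and $(\log S)^2/S$. The coordinatewise up-and-down method achieves only $S^{-1/d}$. The lower bounds allow randomized routing, while the upper bounds come from deterministic tests. We also show that the minimax mean squared error for estimating the bias of a coin by a randomized $S$-state machine is asymptotic to $1/(6S)$.

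*AMS subject classifications.* Primary 62L05; secondary 60J10, 62C20, 62P15.

*Key words and phrases.* Computerized adaptive tests, up-and-down method, finite memory, Markov chain tree theorem, Fisher information, sequential design.

## 1. Introduction

This paper concerns a sequential design problem in which the design has to be a finite Markov chain. An examinee with unknown latent trait $\theta\in\Theta=[0,L]^d$ answers test items one at a time. An item is a pair $(a,b)\in\mathbb R^d\times\mathbb R$ with Euclidean norm $|a|\le\alpha$. It is answered correctly $(Y=1)$ with probability

$$P_\theta(Y=1)=F(a\cdot\theta-b),\qquad F(x)=1/(1+e^{-x}).\tag{1.1}$$

The test has $S$ states, and each state carries an item and a score. After each answer the test moves by a rule that sees only the present state and that answer.

The items, scores and rule are to be chosen so that the score is close to $\theta$ in the long run. We write $R_S^*$ for the minimax long-run mean squared error. When $d=1$ there is a second natural objective. An examiner who knew $\theta$ would always use the item $(\alpha,\alpha\theta)$, whose Fisher information is $\alpha^2/4$. We write $r_S^*$ for the minimax long-run shortfall from this value.

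The question comes from Fuh and Hu (2000). In the application behind their scheduling theory, each job is an up-and-down chain of Dixon and Mood (1948), and its reward is the stationary Fisher information per item [their (5.3) and (5.4)]. They support the use of this chain by a numerical comparison with nonadaptive tests. That comparison leaves open whether another chain of the same size could do better, by using long jumps, randomization, several stages or several discrimination values.

For one trait we show that, to first order, none can. As $S\to\infty$,

$$R_S^*\sim\frac{L}{\alpha S},\qquad r_S^*\sim\frac{\alpha^3L}{16S}\qquad(d=1),\tag{1.2}$$

and the up-and-down method attains both limits. There is also an exact statement for every $S$. For an irreducible test with a common discrimination, the stationary state and response can be simulated from those of an up-and-down chain with no more states. The difficulties of that chain need not be equally spaced or increasing.

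For several traits the answer is different. Running one up-and-down chain for each coordinate gives an error of order $S^{-1/d}$. We prove that, for large $S$,

$$c\,\frac{\log S}{S}\le R_S^*\le C\,\frac{(\log S)^2}{S}\qquad(d=2),\tag{1.3}$$

$$c\Big(\frac{\log S}{S}\Big)^{2/d}\le R_S^*\le C\Big(\frac{\log S}{S}\Big)^{2/d}\qquad(d\ge3).\tag{1.4}$$

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$, $L$ and $d$. We have not closed the gap of one logarithm in (1.3).

To interpret these rates, note that a test needs order $\varepsilon^{-d}$ states merely to name a score within $\varepsilon$ of $\theta$. With one trait, finding that score from noisy answers multiplies the number of states by $1/\varepsilon$. With two or more traits, the multiplier is only a power of $\log(1/\varepsilon)$. In particular, two traits can be measured with almost the same number of states as one. The test that achieves this learns the digits of $\theta$ starting from the least significant one.

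Section 2 gives the model and discusses earlier work. Section 3 proves the lower bounds, and Section 4 constructs the tests. Section 5 treats the setting of Fuh and Hu, items with guessing, and finite-memory estimation for coins and dice. The Appendix contains the representation of stationary laws on which the one-dimensional lower bound rests.

## 2. The model

**2.1. Relation to finite-memory estimation.** A *test* consists of a finite state space $D$, an initial distribution $\nu$, an item $(a_s,b_s)$ and a score $\hat\theta_s\in\mathbb R^d$ for each $s\in D$, and routing probabilities $q(u\mid s,y)$. Put

$$p_s(1;\theta)=1-p_s(0;\theta)=F(a_s\cdot\theta-b_s).$$

The successive states form a Markov chain with transition probabilities

$$P_\theta(s,u)=\sum_{y=0}^1p_s(y;\theta)\,q(u\mid s,y).\tag{2.1}$$

The test is *deterministic* if $\nu$ and all $q(\cdot\mid s,y)$ are point masses. It is *irreducible* if $P_\theta$ is irreducible, a property that does not depend on $\theta$.

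If all states carry the same item, the responses are i.i.d. and the test is a finite-state estimator in the usual sense. Our problem adds the choice of an experiment at each state.

**2.2. Optimality criteria.** For every finite chain the limit

$$\pi_\theta=\lim_{N\to\infty}N^{-1}\sum_{t=0}^{N-1}\nu P_\theta^t$$

exists and is a stationary distribution. Define the *risk* and, for $d=1$, the *regret* by

$$R(\theta)=\sum_s\pi_\theta(s)|\hat\theta_s-\theta|^2,\qquad r(\theta)=\frac{\alpha^2}{4}-\sum_s\pi_\theta(s)\,a_s^2\,p_s(0;\theta)p_s(1;\theta).\tag{2.2}$$

Let $\bar R$ and $\bar r$ be their suprema over $\Theta$. Then $R_S^*$ and $r_S^*$ are the infima of $\bar R$ and $\bar r$ over all tests with at most $S$ states.

REMARK. Reducible chains are allowed. Hence (2.2) covers tests that pass through stages in a prescribed order. It also covers tests that end in absorbing states, for which $R(\theta)$ is the mean squared error of the final score.

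**2.3. Ladders.** Let $d=1$. A *ladder* has states $1,\dots,k$ and items $(\alpha,b_1),\dots,(\alpha,b_k)$, where the $b_i$ are arbitrary. From state $i$ it moves to $\min(i+1,k)$ after a correct answer and to $\max(i-1,1)$ after a wrong one.

The *up-and-down test* with $S\ge2$ states is the ladder with

$$\hat\theta_i=(i-1)\Delta,\qquad b_i=\alpha\hat\theta_i,\qquad\Delta=L/(S-1).\tag{2.3}$$

**2.4. Assumptions.** The following conditions are in force except where Section 5 changes them.

A1. Given the past, each response follows (1.1) with $|a_s|\le\alpha$. Every item satisfying this bound is available.

A2. The parameter space is $\Theta=[0,L]^d$.

A3. The item and the score are functions of the state, and the routing probabilities do not depend on time.

By A3, everything the test remembers is counted in $S$. This includes any clock and the outcome of any random choice of item.

**2.5. Related literature.** The stationary law of up-and-down designs has been studied since Derman (1957), and Lord (1970) applied these designs to mental testing. Bortot and Giovagnoli (2005) compare designs within the up-and-down family. Without a memory restriction, efficient adaptive tests are studied by Chang and Ying (2009) and Kim, Ahn and Min (2025), and for several traits by Lee and Li (2026).

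The closest earlier work is on finite-memory inference, which is surveyed by Berg, Ordentlich and Shayevitz (2024). Hellman and Cover (1970) solved the problem of testing two simple hypotheses. Lemma 3 below extends their comparison of probability flows across a cut to a continuum of alternatives. Hellman (1974) showed that a Gaussian mean can be estimated as accurately as it can be quantized, a result that relies on unbounded likelihood ratios.

For the bias of a coin, Samaniego (1973) studied birth-and-death machines. Leighton and Rivest (1986) proved that the minimax risk has order $1/S$, and the idea of applying the Markov chain tree theorem is theirs. We combine it with an integrated information inequality, in the manner of Hodges and Lehmann (1951), to obtain exact constants.

Berg, Ordentlich and Shayevitz (2021) attained the order $1/S$ deterministically by linking small hypothesis tests. Our construction for $d\ge2$ uses similar building blocks. Reading digits from the least significant end is familiar from quantum phase estimation [Griffiths and Niu (1996)]. To our knowledge, the constants in (1.2) and in Theorem 5, and the rates (1.3) and (1.4), are new.

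## 3. Lower bounds for the risk and the regret

The first theorem gives the lower bounds in (1.2), in a form valid for every $S$.

**THEOREM 1.** *Assume A1–A3 and let $d=1$. Every test with at most $S$ states satisfies*

$$L\le\bar R^{1/2}\big(2+\sqrt{\alpha LS}\big),\tag{3.1}$$

$$L\big(\alpha^2/4-\bar r\big)\le\bar r^{1/2}\big(2+\sqrt{\alpha LS}\big).\tag{3.2}$$

The second gives the lower bounds in (1.3) and (1.4).

**THEOREM 2.** *Assume A1–A3. There are $c,\varepsilon_0>0$, depending only on $\alpha$, $L$ and $d$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and a test with $S$ states has $L^{-d}\int_\Theta R(\theta)\,d\theta<\varepsilon^2$, then*

$$S\ge c\,\varepsilon^{-d}\log(1/\varepsilon).\tag{3.3}$$

*Consequently $R_S^*$ is at least a constant multiple of $(\log S/S)^{2/d}$ for large $S$.*

REMARK. The two bounds have different sources. Theorem 1 holds because each state adds at most $\alpha$ to the area under the Fisher information curve of $\pi_\theta$. Theorem 2 holds because, for each state that pins down $\theta$, there must be order $\log(1/\varepsilon)$ other states that point to the same value.

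The proofs use three lemmas. The first reduces the problem to irreducible tests.

**LEMMA 1.** *For every test there are irreducible tests, indexed by $\delta\in(0,1)$, with the same items and scores on a subset of $D$, whose stationary laws converge to $\pi_\theta$ for every $\theta$ as $\delta\to0$.*

PROOF. Delete the states that cannot be reached from the support of $\nu$. These do not depend on $\theta$. Replace $q(u\mid s,y)$ by $(1-\delta)q(u\mid s,y)+\delta\nu(u)$. The new chain is irreducible, and its stationary law is

$$\delta\sum_{t\ge0}(1-\delta)^t\nu P_\theta^t.\tag{3.4}$$

This tends to $\pi_\theta$ because Cesàro convergence implies Abel convergence. □

Formula (3.4) also shows that Theorems 1 and 2 hold for geometrically discounted criteria, whatever the discount factor.

**LEMMA 2.** *Let $d=1$ and consider a test with at most $S$ states. Let $G_s$, $s\in D$, be continuously differentiable functions on $\mathbb R$, and put $Q(\theta)=\sum_s\pi_\theta(s)G_s(\theta)^2$. For any real $\theta_0<\theta_1$,*

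$$\int_{\theta_0}^{\theta_1}\sum_s\pi_\theta(s)G_s'(\theta)\,d\theta\le Q(\theta_0)^{1/2}+Q(\theta_1)^{1/2}+\Big(\alpha S\int_{\theta_0}^{\theta_1}Q(\theta)\,d\theta\Big)^{1/2}.\tag{3.5}$$

PROOF. By Lemma 1 and bounded convergence, we may assume that the test is irreducible. Then $\pi_\theta$ is positive and smooth in $\theta$. Let

$$I(\theta)=\sum_s\dot\pi_\theta(s)^2/\pi_\theta(s)$$

be its Fisher information, where the dot denotes differentiation in $\theta$. Put $\beta(\theta)=\sum_s\pi_\theta(s)G_s(\theta)$. The Cauchy–Schwarz inequality gives $|\beta|\le Q^{1/2}$ and

$$\sum_s\pi_\theta(s)G_s'(\theta)=\beta'(\theta)-\sum_s\dot\pi_\theta(s)G_s(\theta)\le\beta'(\theta)+\{I(\theta)Q(\theta)\}^{1/2}.$$

Integrate and apply the Cauchy–Schwarz inequality again. Theorem 6(i) in the Appendix gives $\int I\le\alpha S$, and (3.5) follows. □

For the last lemma, observe that $\log F$ and $\log(1-F)$ have derivatives bounded by 1. Hence (2.1) gives

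$$P_\theta(s,u)\le e^{\alpha|\theta-\theta'|}P_{\theta'}(s,u).\tag{3.6}$$

For an irreducible test, $\varepsilon>0$ and $j=0,1,\dots$, define

$$H_j(s,\theta)=\frac{1}{\pi_\theta(s)}\int_\Theta\Big(1+\frac{|\theta'-\theta|^2}{\varepsilon^2}\Big)e^{-2\alpha j|\theta'-\theta|}\,\pi_{\theta'}(s)\,d\theta'.\tag{3.7}$$

A small value of $H_j(s,\theta)$ means that state $s$ favors parameter values near $\theta$.

**LEMMA 3.** *Consider an irreducible test with $S$ states, and fix $\theta$ and $\lambda>0$. If $H_0(s,\theta)\le\lambda$ for some $s$, then for every $j$ at least $\min(j+1,S)$ states satisfy $H_j(s,\theta)\le\lambda$.*

PROOF. The sets $A_j=\{s:H_j(s,\theta)\le\lambda\}$ are nonempty and increase with $j$. It suffices to show that if $A=A_j\ne D$, then $A_{j+1}$ contains a state outside $A$.

Under a stationary law, the probability flow into $A$ equals the flow out of $A$. Denote this common value under $\theta$ by $\Phi$. It is positive by irreducibility. Using (3.6), then the balance of flows under $\theta'$, and then (3.6) again, we obtain

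$$\sum_{u\notin A}\pi_{\theta'}(u)P_\theta(u,A)\le e^{2\alpha|\theta'-\theta|}\sum_{s\in A}\pi_{\theta'}(s)P_\theta(s,D\setminus A).$$

Multiply by $(1+|\theta'-\theta|^2/\varepsilon^2)e^{-2\alpha(j+1)|\theta'-\theta|}$ and integrate over $\theta'$. This yields

$$\sum_{u\notin A}\pi_\theta(u)P_\theta(u,A)H_{j+1}(u,\theta)\le\sum_{s\in A}\pi_\theta(s)P_\theta(s,D\setminus A)H_j(s,\theta)\le\lambda\Phi.$$

The weights $\pi_\theta(u)P_\theta(u,A)$ on the left sum to $\Phi$. Hence $H_{j+1}(u,\theta)\le\lambda$ for some $u\notin A$. □

PROOF OF THEOREM 1. Apply Lemma 2 on $[0,L]$. The choice $G_s(\theta)=\theta-\hat\theta_s$ has $G_s'=1$ and $Q=R$, which gives (3.1).

Next choose $G_s(\theta)=a_s\{p_s(1;\theta)-1/2\}$. Then

$$G_s'=a_s^2\,p_s(0;\theta)p_s(1;\theta),\qquad G_s^2=a_s^2/4-G_s'\le\alpha^2/4-G_s'.$$

Thus $\sum_s\pi_\theta(s)G_s'=\alpha^2/4-r(\theta)$ and $Q(\theta)\le r(\theta)$, which gives (3.2). □

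PROOF OF THEOREM 2. By rescaling $\theta$ and $\alpha$ we may take $L=1$. By Lemma 1 and bounded convergence we may assume that the test is irreducible.

Let $\theta$ be uniform on $\Theta$, let $X$ have law $\pi_\theta$ given $\theta$, and let $f_s$ be the conditional density of $\theta$ given $X=s$. Then

$$H_0(s,\theta)=\frac{W(s,\theta)}{f_s(\theta)},\qquad W(s,\theta)=\int_\Theta\Big(1+\frac{|\theta'-\theta|^2}{\varepsilon^2}\Big)f_s(\theta')\,d\theta'.$$

Since the posterior mean minimizes the average risk,

$$EW(X,\theta)=1+2\varepsilon^{-2}E|\theta-E(\theta\mid X)|^2\le3.$$

Each of the following three events has probability at most $1/4$:

$$\{W(X,\theta)>12\},\qquad\{|\theta-\hat\theta_X|>2\varepsilon\},\qquad\{|\theta-\hat\theta_X|\le2\varepsilon,\ f_X(\theta)<\tfrac14(4\varepsilon)^{-d}\}.$$

For the first two this is Markov's inequality. For the third, a ball of radius $2\varepsilon$ has volume at most $(4\varepsilon)^d$. Outside these events, $H_0(X,\theta)\le\lambda:=48(4\varepsilon)^d$. Therefore the set

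$$B=\{\theta\in\Theta:\min_sH_0(s,\theta)\le\lambda\}$$

has volume at least $1/4$.

Choose $\varepsilon_0$ so that $4e\lambda<1$ for $\varepsilon\le\varepsilon_0$, and let $j=\lfloor\log(1/\varepsilon)/(2\alpha\sqrt d)\rfloor$. We claim that

$$(1+x^2/\varepsilon^2)\,e^{-2\alpha jx}\ge e^{-1}\qquad\text{for }0\le x\le\sqrt d.\tag{3.8}$$

For $x\le\sqrt\varepsilon$ we have $2\alpha jx\le\sqrt\varepsilon\log(1/\varepsilon)\le1$. For larger $x$, the first factor is at least $1/\varepsilon$ and the second is at least $\varepsilon$. This proves (3.8).

By (3.7) and (3.8), $H_j(s,\theta)\ge1/\{ef_s(\theta)\}$. Lemma 3 now shows that for each $\theta\in B$, at least $\min(j+1,S)$ states have $f_s(\theta)\ge1/(e\lambda)$. Hence

$$S=\int_\Theta\sum_sf_s(\theta)\,d\theta\ge\frac{\min(j+1,S)}{4e\lambda}.$$

Because $4e\lambda<1$, the minimum cannot be $S$. So $S\ge(j+1)/(4e\lambda)$, which gives (3.3).

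Finally, if $\varepsilon^d=c\log S/(2dS)$, the right side of (3.3) is asymptotic to $2S$. Thus (3.3) fails for large $S$, and $R_S^*\ge\varepsilon^2$. □

## 4. Construction of efficient tests

For $d=1$ we use the up-and-down test. To see what is needed for $d\ge2$, suppose that each coordinate is to be located in one of $m$ cells. By Theorem 1, measuring one coordinate takes order $m^2$ states. If the other coordinates are held in memory meanwhile, the total is of order $m^{d+1}$.

The way to avoid this is to discard the leading digits of a measured coordinate. Once its trailing digits are known, the remaining candidates are far apart, so a coarse measurement recovers the right one. We therefore make the precise measurements while the memory is almost empty, and use coarser measurements as it fills.

Rescale so that $L=1$. Let $m=4^n$ with $n\ge1$, and put $z_i=m\theta_i-1/2$, so that $z_i\in[-1/2,\,m-1/2]$.

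A *comparison* of $z_i$ with a threshold $t$, with barrier $M$, works as follows. The item $a=\alpha e_i$, $b=\alpha(t+1/2)/m$ is given repeatedly, where $e_i$ is the $i$th unit vector. Its log odds are $\eta=\alpha(z_i-t)/m$. A counter starts at 0, rises by one after a correct answer and falls by one after a wrong answer. It reports "above" on reaching $M$ and "below" on reaching $-M$. The counter uses $2M-1$ states. By the gambler's ruin formulas,

$$P_\theta(\text{above})=F(M\eta),\qquad E_\theta(\text{duration})=\frac{M\tanh(M\eta/2)}{\tanh(\eta/2)}\le M^2,\tag{4.1}$$

where the ratio is read as $M^2$ if $\eta=0$.

The *digit test* keeps integer registers $\rho_1,\dots,\rho_d$, all initially 0. It runs through rounds $j=0,\dots,n-1$. In round $j$ it performs the following steps for $i=1,\dots,d$ in turn.

1. Take as candidates the $4^{n-j}$ integers in $\{0,\dots,m-1\}$ that are congruent to $\rho_i$ modulo $4^j$.
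2. Select a candidate $k$ by binary search. The thresholds are the midpoints of consecutive candidates, and each comparison has barrier
$$M_j=\lceil16\,\alpha^{-1}4^{n-j}\log m\rceil.\tag{4.2}$$
3. Replace $\rho_i$ by $k\bmod4^{j+1}$, and forget $k$.

After the last round the test enters an absorbing state, whose score has coordinates $(\rho_i+1/2)/m$.

**THEOREM 3.** *Assume A1–A3 and let $d=1$. Put $h=\alpha\Delta/2$. For every $\theta\in\Theta$, the up-and-down test (2.3) satisfies*

$$r(\theta)\le\frac{\alpha^3\Delta}{16}\qquad\text{and, if }h<2,\qquad R(\theta)\le\frac{\Delta}{\alpha}\cdot\frac{1+h^2/6}{1-h/2}.\tag{4.3}$$

*Consequently (1.2) holds, and the up-and-down test attains both limits.*

**THEOREM 4.** *Assume A1–A3 and let $d\ge2$. The digit test is deterministic and has the following properties.*

(i) *Its risk is at most $Cm^{-2}$ for every $\theta\in\Theta$.*

(ii) *It has at most $Cm^2(\log m)^2$ states if $d=2$, and at most $Cm^d\log m$ states if $d\ge3$.*

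(iii) *The expected number of items before absorption is at most $Cm^2(\log m)^3$.*

*Consequently (1.3) and (1.4) hold.*

REMARKS. Suppose that $d$ up-and-down tests with $k$ levels each are run in rotation, one for each coordinate. The combined test has $S=dk^d$ states. By Theorems 1 and 3 its maximum risk has exact order $1/k$, that is, $S^{-1/d}$. The digit test doubles this exponent.

The saving in memory does not require a much longer test. One item has Kullback–Leibler number at most $\alpha^2|\theta-\theta'|^2/8$. So even with unlimited memory, a maximum risk of order $m^{-2}$ requires order $m^2$ items.

PROOF OF THEOREM 3. Let $X$ have the stationary law, let $Y$ be the response and let $X'$ be the next state. Put

$$v=\alpha(\hat\theta_X-\theta)/2,\qquad v'=\alpha(\hat\theta_{X'}-\theta)/2,\qquad\xi=2Y-1.$$

Then $E(\xi\mid X)=-\tanh v$. The next score is the projection of $\hat\theta_X+\Delta\xi$ onto $[0,L]$, and this interval contains $\theta$. Hence $|v'|\le|v+h\xi|$.

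Since $v$ and $v'$ have the same law, expanding the second and fourth powers gives

$$E(v\tanh v)\le\frac h2,\qquad E(v^3\tanh v)\le\frac{3h}{2}Ev^2+\frac{h^3}{4}.\tag{4.4}$$

In the fourth power we have dropped the nonpositive term $-4h^3E(v\tanh v)$.

The regret equals $(\alpha^2/4)E\tanh^2v$, and $\tanh^2v\le v\tanh v$. This proves the first bound in (4.3).

Next, $v\coth v\le1+v^2/3$ implies $v^2\le(v+v^3/3)\tanh v$. By (4.4),

$$Ev^2\le\frac h2+\frac h2Ev^2+\frac{h^3}{12}.$$

Since $R(\theta)=4Ev^2/\alpha^2$, the second bound follows. Comparing (4.3) with (3.1) and (3.2) as $S\to\infty$ proves (1.2). □

PROOF OF THEOREM 4. (i) Call a comparison in round $j$ *faulty* if $|z_i-t|\ge4^j/4$ and it reports the wrong side. By (4.1) and (4.2), each comparison is faulty with conditional probability at most $m^{-4}$, given the past. A search in round $j$ makes $2(n-j)$ comparisons, so there are $dn(n+1)$ in all. The probability that any of them is faulty is at most $dn(n+1)m^{-4}$.

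Suppose that none is faulty, and let $k_i$ be the candidate selected for coordinate $i$ in round 0. Unless $k_i=0$, the search reported "above" at $k_i-1/2$. Unless $k_i=m-1$, it reported "below" at $k_i+1/2$. Since also $-1/2\le z_i\le m-1/2$, we have

$$|k_i-z_i|\le3/4.\tag{4.5}$$

We show by induction that every later round selects the same $k_i$. At the start of round $j\ge1$ the register holds $k_i\bmod4^j$, so $k_i$ is a candidate. Every threshold is at distance at least $4^j/2$ from $k_i$. By (4.5), $z_i$ lies on the same side of each threshold as $k_i$, at distance at least $4^j/2-3/4\ge4^j/4$. Every comparison therefore points toward $k_i$, and the search selects it.

At the end, $\rho_i=k_i\bmod m=k_i$ for all $i$. The squared error never exceeds $d$, so

$$R(\theta)\le\frac{9d}{16m^2}+\frac{d^2n(n+1)}{m^4}\le\frac{C}{m^2}.$$

(ii) A state in round $j$ records the coordinate $i$, the registers, the current node of the search tree and the counter. The registers take at most $4^{(j+1)d}$ values, and the tree has fewer than $4^{n-j}$ internal nodes. Step 3 needs no states of its own, since it is part of the transition that ends the search. There are $m^d$ absorbing states. The total is at most

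$$m^d+\sum_{j=0}^{n-1}d\cdot4^{(j+1)d}\cdot4^{n-j}\cdot2M_j\le m^d+Cm^2\log m\sum_{j=0}^{n-1}4^{j(d-2)}.$$

The last sum equals $n$ if $d=2$, and is at most $m^{d-2}$ if $d\ge3$.

(iii) By (4.1), the expected length is at most $\sum_j2d(n-j)M_j^2\le Cm^2(\log m)^3$.

Finally, given a large $S$, take the largest $n$ for which the bound in (ii) is at most $S$. Then $m^2\ge cS/(\log S)^2$ if $d=2$, and $m^d\ge cS/\log S$ if $d\ge3$. Part (i) gives the upper bounds in (1.3) and (1.4), and Theorem 2 gives the lower bounds. □

## 5. Examples

**5.1. Computerized adaptive testing.** Fuh and Hu (2000) take traits between $-4$ and $4$, and their Figure 1 uses discrimination $1.8$. Accordingly let $L=8$ and $\alpha=1.8$, and let the up-and-down test cover the whole range in steps of $0.1$, so that $S=81$. By (4.3), it collects at least $95.5\%$ of the ideal information $\alpha^2/4$ for every examinee. By (3.2), every test with 81 states has $\bar r>0.029$, so none can guarantee $96.5\%$.

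**5.2. Guessing.** In the three-parameter logistic model, $F$ in (1.1) is replaced by $\gamma+(1-\gamma)F$. For a common guessing parameter $0\le\gamma<1/2$, the bounds (1.3) and (1.4) remain true, and $R_S^*$ has order $1/S$ when $d=1$. The constants now depend also on $\gamma$, and we do not claim that the up-and-down test attains the best one.

For the lower bounds, (3.6) still holds, so Theorem 2 is unchanged. Lemma 2 and (3.1) hold by the remark at the end of the Appendix.

For the upper bounds, shift each item so that its success probability is $1/2$ at the intended level or threshold. On $\Theta$, the log odds then have slope at least some $\kappa>0$ in the relevant coordinate. Theorem 4 holds with $\kappa$ in place of $\alpha$ in (4.2). For $d=1$, the second-moment calculation in the proof of Theorem 3 gives

$$E\big[(\hat\theta_X-\theta)\{1-2p_X(1;\theta)\}\big]\le\Delta/2.$$

The left side is at least a constant times $R(\theta)$.

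**5.3. Coins and dice.** Consider a machine that observes i.i.d. Bernoulli($p$) variables and may use randomized routing. Let $V_S^*$ be the minimax long-run mean squared error for estimating $p\in[0,1]$ with at most $S$ states. The machine of Samaniego (1973) has maximum risk asymptotic to $1/(4S)$, and Leighton and Rivest (1986) showed that the order $1/S$ cannot be improved. Our method gives the constant.

**THEOREM 5.** *For every $S$, $V_S^*\ge(3+\sqrt{6S})^{-2}$. Moreover, $SV_S^*\to1/6$ as $S\to\infty$.*

PROOF. Write $p=F(\theta)$, so that the machine is a test in which every item is $(1,0)$. Let $\hat p_s$ be its estimates and $V$ its maximum risk. Apply Lemma 2 with $\alpha=1$ and

$$G_s(\theta)=F'(\theta)\{F(\theta)-\hat p_s\}.$$

Then $Q\le V(F')^2$ and $\sum_s\pi_\theta(s)G_s'\ge(F')^2-V^{1/2}|F''|$. Also $\int(F')^2=1/6$ and $\int|F''|=1/2$. Letting the interval increase to $\mathbb R$ gives

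$$1/6-V^{1/2}/2\le(SV/6)^{1/2},$$

which is the lower bound.

For the upper bound, fix $\delta>0$ and let $g(x)=\{x(1-x)+\delta\}/(1/6+\delta)$. Define estimates $0=x_1<\dots<x_S=1$ by $\int_0^{x_i}g=(i-1)/(S-1)$. In state $i$, move up with probability $1-x_i$ after a success, move down with probability $x_i$ after a failure, and otherwise stay.

Let $U$ be a function on the states with $U(i+1)-U(i)=(x_i+x_{i+1})/2-p$. Its expected one-step change from state $i$ is

$$-(x_i-p)^2+\tfrac12\big\{p(1-x_i)(x_{i+1}-x_i)+(1-p)x_i(x_i-x_{i-1})\big\},$$

where the undefined terms at the two ends have coefficient zero. This expression has mean zero under any stationary law. Each spacing adjacent to $x_i$ equals $\{1/g(x_i)+o(1)\}/(S-1)$, uniformly in $i$. Hence, uniformly in $p$,

$$(S-1)E(x_X-p)^2=E\,\frac{p(1-x_X)+(1-p)x_X}{2g(x_X)}+o(1).$$

The right side is bounded, so $x_X\to p$ in mean square, uniformly in $p$. The right side therefore converges uniformly to $p(1-p)/g(p)$, which is at most $1/6+\delta$. Let $\delta\to0$. □

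Finally, consider i.i.d. throws of a die with faces $0,\dots,d$, where $d\ge2$. Suppose that the vector with coordinates $\theta_i=\log(p_i/p_0)$ ranges over a fixed cube. Then (1.3) and (1.4) hold for estimating $\theta$ by a randomized $S$-state machine.

Indeed, the proof of Theorem 2 uses the model only through Lemma 1 and (3.6), which hold here with $\alpha=\sqrt2$. To compare $\theta_i$ with a threshold $t$, raise the counter with probability $\min(1,e^{-t})$ on face $i$, lower it with probability $\min(1,e^t)$ on face 0, and otherwise leave it unchanged. The moves that do occur have log odds $\theta_i-t$. So parts (i) and (ii) of Theorem 4 apply with $\alpha=1$.

## APPENDIX

**Stationary laws as images of an exponential family.** We use the Markov chain tree theorem in the following form; see Leighton and Rivest (1986) or Anantharam and Tsoucas (1989).

**PROPOSITION 1.** *Let $P$ be an irreducible transition matrix on a finite set $D$. Its stationary probability of $s$ is proportional to*

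$$\sum_\tau\prod_{u\ne s}P(u,\tau(u)),$$

*where the sum is over all maps $\tau:D\setminus\{s\}\to D$ whose iterates lead from every state to $s$.*

**THEOREM 6.** *Assume A1 and A3, let $d=1$, and consider an irreducible test with $S$ states.*

(i) *The Fisher information $I(\theta)$ of its stationary law satisfies*

$$\int_{-\infty}^\infty I(\theta)\,d\theta\le\sum_s|a_s|\le\alpha S.\tag{A.1}$$

(ii) *Suppose that $a_s=\alpha$ for all $s$. Then there are a ladder with at most $S$ states and a Markov kernel, neither depending on $\theta$, with the following property. For every $\theta$, the kernel carries the stationary law of the ladder's state and response to the stationary law of the test's state and response.*

PROOF. A *configuration* $\omega$ consists of a root $s\in D$ and a pair $(y_u,\tau(u))\in\{0,1\}\times D$ for every $u\in D$, including $u=s$. We require that the iterates of $\tau$ lead from every state to $s$, and that $q(\tau(u)\mid u,y_u)>0$ for all $u$. Give $\omega$ probability proportional to

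$$\prod_{u\in D}p_u(y_u;\theta)\,q(\tau(u)\mid u,y_u).\tag{A.2}$$

By (2.1) and Proposition 1, the pair $(s,y_s)$ then has law $\pi_\theta(s)p_s(y_s;\theta)$. This is the stationary law of the state and the response.

Now

$$p_u(y;\theta)=\frac{e^{y(a_u\theta-b_u)}}{1+e^{a_u\theta-b_u}}.$$

Every state occurs exactly once in (A.2), so the product of the denominators is the same for all configurations. The probability of $\omega$ therefore has the form

$$w(\omega)\exp\{\theta K(\omega)-\psi(\theta)\},\qquad K(\omega)=\sum_ua_uy_u,\tag{A.3}$$

where $w$ does not depend on $\theta$.

(i) Differentiating (A.3) gives $\dot\pi_\theta(s)/\pi_\theta(s)=E_\theta(K\mid s)-E_\theta K$. Hence

$$I(\theta)\le\operatorname{Var}_\theta K=\frac{d}{d\theta}E_\theta K.$$

The values of $K$ lie in an interval of length $\sum_u|a_u|$, and (A.1) follows.

(ii) By (A.3), $T=\sum_uy_u$ is sufficient for $\theta$, and $P_\theta(T=t)$ is proportional to $w_te^{\alpha\theta t}$ for some constants $w_t\ge0$.

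We first show that the support of $T$ is an interval of integers. Take two configurations with the same root. Convert the first into the second one state at a time, beginning with the root and proceeding in order of increasing distance from the root in the second. Each intermediate object is a configuration: converted states lead to the root through converted states, and every other state leads to a converted one. Each step changes $T$ by at most one.

Moreover, moving the root from $s$ to $\tau(s)$ gives a configuration with the same value of $T$. Any possible transition out of $s$ can serve as $\tau(s)$. By irreducibility, these two kinds of moves connect all configurations.

Thus the support is $\{t_0,\dots,t_0+k\}$ for some $k\le S$. We have $k\ge1$ because the response at the root can take either value.

Now consider a ladder with $k$ states, stationary law $\pi$ and success probabilities $p_i$. Its balance equations are $\pi(i)p_i=\pi(i+1)(1-p_{i+1})$. Let $Z=X-1+Y$, where $X$ is the state and $Y$ the response. Since $p_i/(1-p_i)=e^{\alpha\theta-b_i}$, we obtain

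$$P_\theta(Z=z)\propto\chi_z\exp(\alpha\theta z-b_1-\dots-b_z),\qquad0\le z\le k,$$

where $\chi_0=\chi_k=1$ and $\chi_z=2$ otherwise. Choose $b_1,\dots,b_k$ successively so that

$$\chi_z\,e^{-b_1-\dots-b_z}=w_{t_0+z}/w_{t_0}.$$

Then $t_0+Z$ has the same law as $T$ for every $\theta$. The required kernel draws $\omega$ from its conditional law given $T=t_0+Z$, which is free of $\theta$, and reports $(s,y_s)$. □

REMARK. Part (i) also holds with a guessing parameter $\gamma\in[0,1)$. In that case the log odds at state $u$ are

$$\eta_u(\theta)=\log\frac{\gamma+e^{a_u\theta-b_u}}{1-\gamma},$$

and $\sum_uy_u\eta_u(\theta)$ replaces $\theta K$ in (A.3). With $m_u(\theta)=E_\theta y_u\in[0,1]$, the same calculation gives

$$I\le\operatorname{Var}_\theta\Big(\sum_uy_u\eta_u'\Big)=\sum_u\eta_u'm_u'.$$

Each $\eta_u$ is convex, and its derivative has constant sign and absolute value at most $|a_u|$. Integration by parts therefore gives $\int\eta_u'm_u'\le|a_u|$ over any bounded interval.

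## REFERENCES

ANANTHARAM, V. and TSOUCAS, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* **8** 189–192.

BERG, T., ORDENTLICH, O. and SHAYEVITZ, O. (2021). Deterministic finite-memory bias estimation. In *Proceedings of the 34th Conference on Learning Theory*. PMLR **134**.

BERG, T., ORDENTLICH, O. and SHAYEVITZ, O. (2024). Statistical inference with limited memory: a survey. *IEEE J. Sel. Areas Inform. Theory* **5**.

BORTOT, P. and GIOVAGNOLI, A. (2005). Up-and-down experiments of first and second order. *J. Statist. Plann. Inference* **134** 236–253.

CHANG, H.-H. and YING, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Ann. Statist.* **37** 1466–1488.

DERMAN, C. (1957). Non-parametric up-and-down experimentation. *Ann. Math. Statist.* **28** 795–798.

DIXON, W. J. and MOOD, A. M. (1948). A method for obtaining and analyzing sensitivity data. *J. Amer. Statist. Assoc.* **43** 109–126.

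FUH, C.-D. and HU, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. *Ann. Statist.* **28** 1670–1695.

GRIFFITHS, R. B. and NIU, C.-S. (1996). Semiclassical Fourier transform for quantum computation. *Phys. Rev. Lett.* **76** 3228–3231.

HELLMAN, M. E. (1974). Finite-memory algorithms for estimating the mean of a Gaussian distribution. *IEEE Trans. Inform. Theory* **20** 382–384.

HELLMAN, M. E. and COVER, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

HODGES, J. L. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22. Univ. California Press.

KIM, S., AHN, D. and MIN, S. (2025). On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862.

LEE, S. and LI, X. (2026). On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201.

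LEIGHTON, F. T. and RIVEST, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* **32** 733–742.

LORD, F. M. (1970). Some test theory for tailored testing. In *Computer-Assisted Instruction, Testing, and Guidance* 139–183. Harper and Row, New York.

SAMANIEGO, F. J. (1973). Estimating a binomial parameter with finite memory. *IEEE Trans. Inform. Theory* **19** 636–643.
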